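# Learning without Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Units that start with the same weights and share a learning rate remain identical forever. This is the usual reason for initializing neural networks at random. The Alrao method of Blier, Wolinski and Ollivier gives each unit its own learning rate, drawn once from a log-uniform distribution. We show that this draw can replace random initialization. A sigmoid network with one hidden layer of identical units fits almost every dataset exactly, provided the rates of its units cover enough orders of magnitude. The result holds at finite width, in the feature-learning regime, with no assumption on the trajectory. Rates that are merely distinct do not suffice. We also prove convergence at polynomial width for a ReLU network whose weights all start at 1.

## 1. Introduction

A network should not be initialized with equal weights. Identical units receive identical gradients, so a layer of any width behaves like a single unit. Convergence proofs rely on random weights for a second reason too: they supply a rich family of features before training begins.

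Blier, Wolinski and Ollivier (2018) introduced another source of randomness. In their method, Alrao, each unit keeps a learning rate sampled from an interval spanning several orders of magnitude. Their aim was to avoid tuning, but they remark that the rates can be regarded as part of the initialization. We ask whether the rates can be all of it: *does a network of identical units learn if only its learning rates are random?*

Different rates clearly make the units move apart, but this does not settle the question. Each unit carries a single random number. At any time the whole layer therefore lies on one curve in weight space, and this curve can shrink back to a point. We show that this does happen when the rates are too close together, and that a wide enough range of rates guarantees success.

**Contributions.**

- For sigmoid and tanh networks started from identical units, we prove convergence to zero loss for almost all labels and starting points. The only condition is that no octave of learning rates contains too large a fraction of the units (Theorem 1). Log-uniform sampling on a wide interval meets this condition.
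- We show that a wide range is needed. For any fixed bound on the ratio between rates, there is an open set of problems on which the units merge again, at every width (Proposition 3).
- For ReLU networks with every weight initialized to 1, we prove linear convergence with polynomial bounds on width and time (Theorem 4).

## 2. Related Work

The convergence theorem of Blier et al. (2018) concerns convex losses with the hidden layers held fixed. Here the hidden layer must move, since it initially computes only one feature.

Kernel analyses (Du et al., 2019; Allen-Zhu et al., 2019) use random weights to obtain a Jacobian of full rank at initialization. With identical units, its rank is at most the number of parameters of one unit. In the feature-learning regime, Chizat and Bach (2018) prove that the infinite-width flow is optimal if it converges and if its initial distribution is sufficiently spread out. Mei et al. (2018) obtain convergence by injecting noise into every weight. Theorem 1 starts from a point mass, uses no noise, and proves convergence at finite width. We borrow from Chizat and Bach the idea that units correlated with a persistent residual must grow.

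Blumenfeld et al. (2020) found experimentally that identical features can be trained when dropout or hardware nondeterminism separates them. Zhao et al. (2022) use deterministic weights that already differ between units. Chatterjee (2022) proves convergence from deterministic weights for linearly independent inputs, so that the number of examples is at most the dimension. We allow any number of examples.

Constructive methods add units one at a time (Fahlman and Lebiere, 1990; Bach, 2017), drawing or optimizing a new candidate at each stage. Our proof shows that the *same* candidate can be used every time. It rests on a finiteness property in the spirit of the Euclidean distance degree (Draisma et al., 2016) and of Sard's theorem at infinity (Kurdyka et al., 2000). The local minima in Proposition 3 are of the type found by Fukumizu and Amari (2000).

The closest precedent for Theorem 4 is Abbe et al. (2022), where random output weights act as unit-dependent rates during layerwise training. We also use the ideas of one large first step (Ba et al., 2022) and of interpolation by ReLU kinks along a line (Zhang et al., 2017).

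## 3. Motivation

Suppose the learning rates cover many scales. At time $t$, the units with rate much larger than $1/t$ have nearly come to rest. Those with rate much smaller than $1/t$ have not yet left the starting point. The network thus holds a reserve of unused units, and releases a few at every scale of time.

These units all offer the same feature. One might expect it to become useless once the residual has been made orthogonal to it. However, the units released earlier do not stay at the starting point. They move until they are stationary.

We prove that, for almost all labels, stationary networks of all widths together produce only *finitely many residuals*, even when weights are allowed to escape to infinity. This finite list does not depend on the starting point. A generic starting feature is therefore correlated with every nonzero residual on the list. Whenever training stalls, the next units in the reserve have something to learn.

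## 4. Random Rates for Identical Units: Description

**Definitions and notation.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are distinct. Their last coordinate is 1, which provides a bias. The labels form a vector $y\in\mathbb R^n$ and the predictions a vector $f\in\mathbb R^n$. The residual is $r=y-f$ and the loss is $\mathcal L=\frac12|r|^2$. We write $\mathbf 1$ for the all-ones vector.

There are $m$ hidden units. Unit $i$ has incoming weights $u_i\in\mathbb R^d$, an output weight $a_i$ and a constant learning rate $\eta_i>0$. The average over units is denoted by $\operatorname{avg}_i$.

The rates are *log-uniform* if the $\log\eta_i$ are independent and uniform on $[\log\eta_{\min},\log\eta_{\max}]$. We set $\Lambda=\log(\eta_{\max}/\eta_{\min})$. For arbitrary rates, the largest fraction of units in one octave is
$$\omega=\sup_{\eta>0}\ \frac1m\,\#\{i:\eta\le\eta_i\le2\eta\}.$$

**Update rule for sigmoid networks.** Let $\sigma$ be the logistic function or $\tanh$, and put
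$$\phi(u)=\big(\sigma(u\cdot x_j)\big)_{j\le n},\qquad f=\operatorname{avg}_i a_i\phi(u_i),\qquad \rho_r(u)=\langle r,\phi(u)\rangle .$$
Alrao attaches one rate to all the parameters that compute a feature. Here we take the features to be $a_i\sigma(u_i\cdot x)$, so $\eta_i$ governs both $u_i$ and $a_i$. After time is rescaled by $m$, gradient flow reads
$$\dot a_i=\eta_i\,\rho_r(u_i),\qquad \dot u_i=\eta_i\,a_i\nabla\rho_r(u_i),\qquad a_i(0)=0,\quad u_i(0)=u_0. \tag{1}$$

**Update rule for ReLU networks.** In the original form of Alrao, the output weights belong to a classifier with a rate $\eta_{\rm cl}$ of its own. We follow this convention for the network $f_j=\sum_i a_i(u_i\cdot x_j)_+$. Full-batch gradient descent makes the simultaneous updates
$$u_i\leftarrow u_i-\eta_i\nabla_{u_i}\mathcal L,\qquad a_i\leftarrow a_i-\eta_{\rm cl}\,\partial_{a_i}\mathcal L,\qquad a_i(0)=1,\quad u_i(0)=\mathbf 1. \tag{2}$$

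**The case of a single rate.** If all the $\eta_i$ are equal, both rules keep $f$ among the outputs of one-unit networks. The closure of this set has dimension at most $d+1$. For $n>d+1$ and almost every $y$, the loss then stays bounded away from zero.

## 5. Convergence from Identical Units

**Widely spread rates.** Our main result is deterministic.

**Theorem 1.** *Fix the inputs. For almost every $y\in\mathbb R^n$ there is a closed null set $Z\subset\mathbb R^d$ with the following property. For every $u_0\notin Z$ there is $\omega_0>0$ such that, for every width and all rates with $\omega\le\omega_0$, the weights in (1) converge and the loss tends to zero exponentially fast.*

*For each such choice of rates, the same holds for gradient descent, that is, for the Euler scheme of (1) with a small enough time step. If the numbers $\mathbf 1\cdot x_j$ are positive and distinct, then $c\mathbf 1\in Z$ only for a discrete set of values of $c$.*

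Under this last condition, all incoming weights and biases may start at the same constant. The threshold $\omega_0$ depends on the data and on $u_0$, but not on the width.

**Corollary 2.** *If the rates are log-uniform and $\Lambda\ge2/\omega_0$, the conclusion of Theorem 1 holds with probability at least $1-2\exp(-m\omega_0^2/8)$.*

The proofs are in Appendices A and B.

**Rates that are too close.** The hypothesis on $\omega$ cannot be replaced by distinctness of the rates, and no fixed range works for all problems.

**Proposition 3.** *There are six inputs in $\mathbb R\times\{1\}$ with the following property. For every $K\ge1$ there is a nonempty open set of pairs $(y,u_0)$ on which, for every width and all rates with $\max\eta_i\le K\min\eta_i$, the vectors $u_i$ in (1) converge to a common point and the loss has a positive limit.*

By Theorem 1, almost all of these same problems are solved by a wider range of rates. The proof is in Appendix C.

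**Polynomial bounds for ReLU networks.** Assume that $x_j\in[0,1]^d$ and $|y_j|\le1$. Define
$$h_j=\mathbf 1\cdot x_j,\qquad \zeta_j=\frac{h_j}{\sum_k h_k\,x_k\cdot x_j},\qquad \delta=\min\Big(1,\ \min_{j\ne k}\big|\log(\zeta_j/\zeta_k)\big|\Big).$$
The separation $\delta$ is positive for almost all inputs. For independent uniform inputs, it is at least inverse polynomial in $n$ and $d$ with high probability. Assume $\delta>0$, and set
$$L=m|h|^2,\qquad \mu=\frac{10^{-6}\,\delta^3}{\Lambda nd^2},\qquad \varepsilon=\frac{\mu^{3/2}}{50d}.$$
The number $L$ is the initial smoothness constant of the loss in the output weights, so $1/L$ is the classical step size for the classifier.

**Theorem 4.** *Let the rates be log-uniform on any interval containing $\big[\frac1{4nmd^2},\frac{4d}{nm}\big]$. Suppose that $m\ge1/\varepsilon$ and $|\eta_{\rm cl}L-1|\le\varepsilon$. With probability at least $1-3n\exp(-m\delta/(288\Lambda))$, the iterates of (2) satisfy*
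$$|r_{t+1}|\le(1-\mu/2)\,|r_t|\qquad\text{for all }t\ge1 .$$

Enlarging the interval costs only a power of its logarithmic length $\Lambda$. Units whose rate is too large switch off after one step and do no harm.

The classifier rate need not be known in advance. As in Alrao, one can run copies of the classifier with rates on a geometric grid. For polynomially large width and grid size, the copy with the smallest loss after one step satisfies the hypothesis. These statements are proved in Appendix D.

## 6. Limitations and Perspectives

**Size of the range.** The threshold $\omega_0$ comes from a compactness argument, and we have no explicit bound on it. Proposition 3 shows that it can be arbitrarily small even for six examples. We have run no experiments.

**The output layer.** Theorem 1 gives each output weight the rate of its unit. With a fast common rate for the output layer, slow units could acquire large output weights before they move, and our proof would not apply. Theorem 4 does use a common rate, but needs it close to $1/L$. We treat selection among classifier copies, and do not analyze Alrao's Bayesian averaging of them.

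**Depth and generalization.** The results concern the training loss of networks with one hidden layer. In Theorem 4 the incoming weights stay near a line, so good test performance should not be expected in general. Extending Theorem 1 to deep networks would require control of the inputs to each layer, which then change during training.

## 7. Conclusion

One random learning rate per unit is enough to train a network of identical units to zero loss. The rates must do more than break the symmetry: they must cover many scales, so that unused units remain available whenever training stalls. The log-uniform distribution, which Alrao adopts to avoid tuning, has this property.

## A. Finiteness of the Critical Residuals

For $f,r\in\mathbb R^n$, define
$$D(f,r)=\inf\Big\{\sum_i|c_i|\big(|\rho_r(u_i)|+|\nabla\rho_r(u_i)|\big)\ :\ f=\sum_ic_i\phi(u_i)\Big\},$$
where the infimum runs over finite sums of any length. This measures how close a network with output $f$ can be to stationarity under the residual $r$. By Carathéodory's theorem for cones in $\mathbb R^{n+1}$, sums of $n+1$ terms suffice. Also, $D(f,\lambda r)=|\lambda|D(f,r)$.

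Let $\mathcal C$ be the set of limits of sequences $(f_k,r_k)$ with $D(f_k,r_k)\to0$. The *critical residuals* for the labels $y$ are
$$\mathcal R(y)=\{r:(y-r,r)\in\mathcal C\}.$$
No bound is placed on the weights in this definition.

**Tools.** "Definable" will mean definable, with parameters, in the real field expanded by all power functions $z\mapsto z^\alpha$ on $z>0$. This structure is o-minimal and polynomially bounded (Miller, 1994). We use the following standard facts (Miller, 1994; van den Dries and Miller, 1996).

- A definable family of nonempty sets has a definable selection.
- Finitely many definable sets and functions admit a finite compatible decomposition into $C^1$ cells, on which the functions are $C^1$. In particular, a definable set with empty interior is null.
- Suppose $g(s,\epsilon)$ is definable and, for each $s$, nonzero for small $\epsilon>0$. Then $g(s,\epsilon)\sim c(s)\epsilon^{\alpha(s)}$ as $\epsilon\to0$, where $c(s)\neq0$ and $\alpha(s)$ takes finitely many values.

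In the variables $z_k=e^{u_k}$, we have $e^{u\cdot x_j}=\prod_kz_k^{x_{jk}}$. Both $\sigma(u\cdot x_j)$ and $\sigma'(u\cdot x_j)$ are rational functions of this quantity. Hence $D$ and $\mathcal C$ are definable.

**Lemma 5.** *Along any definable $C^1$ curve $(f(s),r(s))$ in $\mathcal C$, we have $\langle r(s),f'(s)\rangle=0$.*

*Proof.* By continuity, it suffices to prove the identity on some subinterval of any given interval.

For each $s$ and $\epsilon>0$, choose definably a vector $\tilde r$, coefficients $c_1,\dots,c_{n+1}$ and numbers $z_{ik}=e^{u_{ik}}$ such that, with $\tilde f=\sum_ic_i\phi(u_i)$,
$$|\tilde f-f(s)|\le\epsilon,\qquad|\tilde r-r(s)|\le\epsilon,\qquad\sum_i|c_i|\big(|\rho_{\tilde r}(u_i)|+|\nabla\rho_{\tilde r}(u_i)|\big)\le\epsilon .$$
By cell decomposition, we may restrict $s$ to a subinterval and take $\epsilon$ small enough that two properties hold. First, each $c_i$, each $z_{ik}$ and each coordinate of $\tilde f$ is $C^1$ and monotone in $s$. Second, each $c_i$ vanishes either everywhere or nowhere. Discard the vanishing terms. After shrinking the interval again, the exponents $\alpha(s)$ of all the $c_i$ and $z_{ik}$ are constant.

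Fix $s_0<s_1$ in this interval. If $g$ is one of the $c_i$ or $z_{ik}$, monotonicity and the equality of the exponents give
$$\int_{s_0}^{s_1}\big|\partial_s\log|g|\big|\,ds=\Big|\log\frac{g(s_1,\epsilon)}{g(s_0,\epsilon)}\Big|=O(1)\qquad(\epsilon\to0).$$
Moreover,
$$\langle\tilde r,\partial_s\tilde f\rangle=\sum_ic_i\rho_{\tilde r}(u_i)\,\partial_s\log|c_i|+\sum_{i,k}c_i\,\partial_k\rho_{\tilde r}(u_i)\,\partial_s\log z_{ik}.$$
Therefore $\int_{s_0}^{s_1}\langle\tilde r,\partial_s\tilde f\rangle\,ds=O(\epsilon)$.

The coordinates of $\tilde f$ are monotone and bounded, so replacing $\tilde r$ by $r$ changes this integral by $O(\epsilon)$. Integrating by parts and using the uniform convergence $\tilde f\to f$, we obtain $\int_{s_0}^{s_1}\langle r,f'\rangle\,ds=0$. Since $s_0$ and $s_1$ are arbitrary, the lemma follows. ∎

**Proposition 6.** *For almost every $y$:*

1. *the set $\mathcal R(y)$ is finite, and its elements have distinct norms;*
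2. *there is $\kappa>0$ such that $D(f,r)\ge\kappa|r|$ for all $r$ and all $f$ near $y$.*

*Proof.* We first show that $\mathcal V(y)=\{\frac12|r|^2:r\in\mathcal R(y)\}$ is finite for every $y$. Otherwise it contains an interval. On a subinterval, we can then select a definable $C^1$ curve $r(s)\in\mathcal R(y)$ with $\frac12|r(s)|^2=s$. Differentiating gives $\langle r,r'\rangle=1$, whereas Lemma 5 with $f=y-r$ gives $\langle r,r'\rangle=0$.

Hence, up to a null set, $\mathbb R^n$ is a finite union of open cells over which $\mathcal V$ consists of finitely many graphs of $C^1$ functions. Let $V$ be one of these functions. We claim that, for almost every $y$ in its cell, each $r\in\mathcal R(y)$ with $\frac12|r|^2=V(y)$ equals $\nabla V(y)$.

If not, on some open set there is a definable $C^1$ selection $r(y)$ of such residuals with $r(y)\neq\nabla V(y)$. Apply Lemma 5 to $(y-r(y),r(y))$ along the $j$-th coordinate direction. This gives
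$$0=\langle r,e_j-\partial_jr\rangle=r_j-\partial_jV$$
for every $j$, a contradiction. Part 1 follows.

Next, consider the set of $y$ for which $(y,r)\in\mathcal C$ for some $r\neq0$. If it had interior, there would be a definable $C^1$ selection $r(y)\ne0$ on an open set. Lemma 5 would then give $\langle r(y),e_j\rangle=0$ for all $j$. So this set is null. For $y$ outside it, part 2 follows from the homogeneity of $D$ and the compactness of the unit sphere. ∎

**Lemma 7.** *If $r\ne0$, the analytic function $\rho_r$ is not identically zero. If the numbers $\mathbf 1\cdot x_j$ are positive and distinct, neither is $c\mapsto\rho_r(c\mathbf 1)$.*

*Proof.* As $z\to-\infty$, we have $\sigma(z)-\sigma(-\infty)\sim\beta e^{\beta z}$, with $\beta=1$ for the logistic function and $\beta=2$ for $\tanh$.

Suppose $\rho_r\equiv0$, and choose $w$ with the $w\cdot x_j$ distinct. Letting $b\to-\infty$ in $\rho_r(tw+be_d)=0$ gives $\sum_jr_je^{\beta t\,w\cdot x_j}=0$ for all $t$. Thus $r=0$.

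For the second claim, let $c\to-\infty$ and subtract the limit of $\rho_r(c\mathbf 1)$. Among the terms with $r_j\ne0$, the one with the smallest $\mathbf 1\cdot x_j$ dominates. So the function is not constant. ∎

In particular, the vectors $\phi(u)$ span $\mathbb R^n$, and $D$ is finite everywhere.

## B. Convergence for Widely Spread Rates

Fix $y\neq0$ as in Proposition 6. Let $r^1,\dots,r^N$ be the nonzero elements of $\mathcal R(y)$ of norm at most $|y|$. The vector $y$ is one of them. Let
$$Z=\{u:\rho_{r^l}(u)=0\text{ for some }l\}.$$
By Lemma 7, this set is closed and null, and the last assertion of Theorem 1 holds. Fix $u_0\notin Z$ and put $\gamma=\min_l|\rho_{r^l}(u_0)|>0$.

Along (1), the loss decreases at the rate
$$P=-\dot{\mathcal L}=\operatorname{avg}_i\,\eta_i\big(\rho_r(u_i)^2+a_i^2|\nabla\rho_r(u_i)|^2\big).$$
Thus $|r(t)|$ is nonincreasing and $\int_0^\infty P\,dt\le|y|^2/2$. Let $C$ bound $|\rho_q|$ and $|\nabla\rho_q|$ for all $|q|\le|y|$. Then $|a_i(t)|\le C\eta_it$, and the flow exists for all time. By Cauchy–Schwarz,
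$$a_i(t)^2\le\eta_it\,E_i,\qquad\text{where }E_i=\int_0^\infty\eta_i\rho_r(u_i)^2\,dt\ \text{ and }\ \operatorname{avg}_iE_i\le|y|^2/2. \tag{3}$$

The proof has four steps. We first bound $D$ by the rate of decrease of the loss. We then show that a unit grows large if it sees a nonzero critical residual for long enough. If training stalled, this would happen to half of the units, contradicting (3). The last step gives the rate of convergence.

**Step 1: Slow progress implies near-stationarity.** We claim that
$$D(f(t),r(t))\le(1+|y|)\sqrt{tP(t)}+2C^2\omega, \tag{4}$$
and that the last term can be dropped once $t\ge1/\min_i\eta_i$.

Use the representation $c_i=a_i/m$. By (3),
$$\operatorname{avg}_i|a_i\rho_r(u_i)|\le\big(\operatorname{avg}_ia_i^2/\eta_i\big)^{1/2}\sqrt P\le|y|\sqrt{tP}.$$
In $\operatorname{avg}_i|a_i||\nabla\rho_r(u_i)|$, the units with $\eta_it\ge1$ contribute at most $\sqrt{tP}$, by Cauchy–Schwarz. For each $k\ge0$, the units with $2^{-k-1}\le\eta_it<2^{-k}$ contribute at most $C^22^{-k}\omega$. Summing proves (4).

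**Step 2: A unit that sees a critical residual grows.** Set $T=5|y|^2/\gamma^2$. For a continuous path $q$ on $[0,T]$ with $|q|\le|y|$, consider
$$a'=\rho_{q(\tau)}(u),\qquad u'=a\nabla\rho_{q(\tau)}(u),\qquad a(0)=0,\quad u(0)=u_0. \tag{5}$$
In its own time $\tau=\eta_it$, unit $i$ solves (5) with $q(\tau)=r(\tau/\eta_i)$.

Suppose first that $q\equiv r^l$, and say $\rho_q(u_0)>0$; the other sign is symmetric. The derivative of $\rho_q(u)$ is $a|\nabla\rho_q(u)|^2$, which is nonnegative while $a\ge0$. Hence $\rho_q(u)\ge\gamma$ throughout, and $|a(T)|\ge\gamma T$.

All solutions of (5) satisfy $|a|\le CT$, and $\phi$ has bounded first and second derivatives. By Grönwall's inequality, there is therefore $\beta\in(0,|y|)$ such that, for every $l$,
$$\int_0^T|q(\tau)-r^l|\,d\tau\le2\beta T\quad\Longrightarrow\quad|a(T)|\ge\gamma T/2. \tag{6}$$
Since the norms $|r^l|$ are distinct, we may also assume that the intervals $[\,|r^l|-\beta,|r^l|+\beta\,]$ are disjoint.

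**Step 3: The loss passes every positive critical level.** Let $\epsilon=\frac12\min_l|r^l|$. We show that if $\omega$ is small, then $|r(t)|<\epsilon$ at some time. Suppose otherwise.

The compact set
$$\mathcal K=\{q:\epsilon\le|q|\le|y|,\ |q-r^l|\ge\beta\text{ for all }l\}$$
does not meet $\mathcal R(y)$. So there is $d_0>0$ with $D(y-q,q)\ge d_0$ on $\mathcal K$. Let $B=\{t>0:r(t)\in\mathcal K\}$. If $\omega\le d_0/(4C^2)$, then (4) gives $tP(t)\ge p:=d_0^2/(2+2|y|)^2$ on $B$. Consequently
$$\int_B\frac{dt}t\le M:=\frac{|y|^2}{2p}.$$

Outside $B$, the residual is within $\beta$ of some $r^l$. Since $|r(t)|$ is monotone, we can partition $(0,\infty)$ into intervals $I_1,\dots,I_N$, possibly empty, such that $|r(t)-r^l|<\beta$ on $I_l\setminus B$.

Put $\tau_0=\beta T/(4|y|)$ and $k=\lceil\log_2(T/\tau_0)\rceil$. Associate with unit $i$ the time window $W_i=[\tau_0/\eta_i,\,T/\eta_i]$. Any given time belongs to the windows of at most a fraction $k\omega$ of the units. So all but a fraction $Nk\omega$ of the windows lie inside a single $I_l$. For the same reason,
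$$\operatorname{avg}_i\ \eta_i\operatorname{Leb}(B\cap W_i)\le T\operatorname{avg}_i\int_{B\cap W_i}\frac{dt}t\le Tk\omega M .$$
Choose
$$\omega_0=\min\Big(\frac{d_0}{4C^2},\ \frac1{2k(N+TM/\tau_0)}\Big),$$
which depends on neither the width nor the rates. Let $\omega\le\omega_0$. By Markov's inequality, at least half of the units satisfy both $W_i\subset I_l$ for some $l$ and $\eta_i\operatorname{Leb}(B\cap W_i)\le\tau_0$. For each of them,
$$\int_0^T|r(\tau/\eta_i)-r^l|\,d\tau\le2|y|\cdot2\tau_0+\beta T=2\beta T .$$
By (6) and (3), these units have $E_i\ge\gamma^2T/4$. Hence $\operatorname{avg}_iE_i\ge\gamma^2T/8=5|y|^2/8$, which contradicts (3).

**Step 4: Convergence.** Since $P$ is integrable, $tP(t)\to0$ along a sequence of times tending to infinity. By (4) without its last term, some limit point of $r(t)$ belongs to $\mathcal R(y)$. Its norm is less than $\epsilon$, so it is zero. By monotonicity, $r(t)\to0$.

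Let $\theta$ collect all the weights. There is a constant $C_1$, which may depend on the width and the rates, such that $|\dot\theta|\le C_1\sqrt P$ and $D(f,r)\le C_1(1+|\theta|)\sqrt P$. For large $t$, part 2 of Proposition 6 gives
$$\kappa|r|\le C_1(1+|\theta|)\sqrt P. \tag{7}$$
While $r\ne0$, it follows that
$$-\frac{d|r|}{dt}=\frac P{|r|}\ge\frac{\kappa}{C_1^2}\cdot\frac{|\dot\theta|}{1+|\theta|}.$$
Integrating shows first that $\theta$ is bounded, and then that its path has finite length. So $\theta$ converges to some $\theta_\infty$. Now (7) gives $P\ge c\,\mathcal L$ for some $c>0$, and the loss decays exponentially.

The Jacobian of $f$ at $\theta_\infty$ has rank $n$. Indeed, any $q$ orthogonal to its range satisfies $D(y,q)=0$, so $q=0$. For a $C^2$ model, a zero of the square loss with a Jacobian of rank $n$ has a neighborhood from which gradient descent, with any small enough step, converges linearly to a zero of the loss (Oymak and Soltanolkotabi, 2019). We apply this in the coordinates $(a_i,u_i)/\sqrt{\eta_i}$. For a small time step, the Euler scheme follows the flow until it enters this neighborhood. This proves Theorem 1. ∎

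*Proof of Corollary 2.* Every octave has probability at most $(\log2)/\Lambda\le\omega_0/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of the rates is uniformly within $\omega_0/4$ of the true one, except with probability $2e^{-m\omega_0^2/8}$. On that event, $\omega\le\omega_0$. ∎

## C. Failure for a Bounded Range of Rates

We construct a one-unit local minimum, and then show that it attracts all the units.

**The data.** The six functions $\sigma(z)$, $\sigma'(z)$, $z\sigma'(z)$, $\sigma''(z)$, $z\sigma''(z)$, $z^2\sigma''(z)$ are linearly independent. To see this, compare orders at the infinitely many simple poles of $\sigma$. Choose six points $z_j$ at which their evaluation matrix is invertible, and set $x_j=(z_j,1)$ and $u^*=(1,0)$. We can then choose $r^*$ with
$$\rho_{r^*}(u^*)=0,\qquad\nabla\rho_{r^*}(u^*)=0,\qquad\nabla^2\rho_{r^*}(u^*)\prec0 .$$

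Write $\phi^*=\phi(u^*)$. Take $y=r^*+\epsilon\phi^*$ and $|u_0-u^*|<\epsilon^2$, with $\epsilon>0$ small. The point $(\epsilon,u^*)$ is a nondegenerate local minimum of the one-unit loss. By the implicit function theorem, all nearby pairs $(y,u_0)$ have the same form, with nearby $(\epsilon,u^*,r^*)$. It therefore suffices to treat such pairs, with constants that are locally uniform in $(u^*,r^*)$.

**The dynamics.** Rescale time so that $1\le\eta_i\le K$. Constants may depend on $K$, but not on $m$ or $\epsilon$. Put
$$b=\operatorname{avg}_ia_i-\epsilon,\qquad\Delta=\max_i|u_i-u^*|,\qquad e=f-\epsilon\phi^*=r^*-r .$$
Derivatives of $|b|$ and $\Delta$ are understood almost everywhere. As long as
$$|a_i|\le3K\epsilon\ \text{ for all }i,\qquad\Delta\le\epsilon, \tag{8}$$
we have $e=b\phi^*+O(\epsilon\Delta)$ and $\dot a_i=-\eta_i\langle e,\phi^*\rangle+O(\Delta^2+|b|\Delta)$. Averaging this last relation, and comparing each unit with the average, gives
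$$\frac{d|b|}{dt}\le-c|b|+C\epsilon\Delta,\qquad a_i=\frac{\eta_i}{\operatorname{avg}_k\eta_k}(\epsilon+b)+O\Big(\int_0^t(\Delta^2+|b|\Delta)\Big). \tag{9}$$

On $[0,1]$ we have $|\dot u_i|=O(\epsilon^2)$, so $\Delta=O(\epsilon^2)$. Then (9) shows that (8) holds strictly on this interval, and that
$$a_i\ge\frac{1-e^{-c}}{2K}\,\epsilon\quad\text{for all }i \tag{10}$$
holds strictly at $t=1$.

For $t\ge1$, while (8) and (10) hold, the negative definite Hessian gives $\dot\Delta\le-c'\epsilon\Delta+C\epsilon|b|$, after enlarging $C$. Set $Y=\Delta+(2C/c)\epsilon|b|$. For small $\epsilon$,
$$Y(1)=O(\epsilon^2),\qquad\dot Y\le-\tfrac12c'\epsilon\Delta-C\epsilon|b| .$$
Thus $\Delta=O(\epsilon^2)$ and $\int(\Delta+|b|)\,dt=O(\epsilon)$. In (9), the error term is then $O(\epsilon^3)$, and $|b|\le\epsilon e^{-ct}+O(\epsilon^3)$. So (8) and (10) remain strict, and hold for all $t\ge1$.

The function $Y$ is nonincreasing and integrable, hence tends to zero. All the $u_i$ converge to $u^*$, and $r\to r^*\ne0$. This proves Proposition 3. ∎

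## D. Convergence for ReLU Networks

The first step spreads the units along a line and brings the output weights close to zero. We show that the resulting features are well conditioned, and then that they barely move afterwards. Let $H_t$ be the $n\times m$ matrix with entries $(u_i(t)\cdot x_j)_+$. Note that $1\le h_j\le d$ and $1\le x_j\cdot x_k\le d$.

**The first step.** Initially $f=mh$. So $u_i(1)=\mathbf 1-\eta_i\xi$, where $\xi=\sum_k(mh_k-y_k)x_k$, and
$$(H_1)_{ji}=h_j\,(1-\eta_i/\eta_j^*)_+,\qquad\eta_j^*=\frac{h_j}{\xi\cdot x_j}.$$
Since $|y_k|\le h_k$, we have $|\log(m\eta_j^*/\zeta_j)|\le2/m$. Hence the $\eta_j^*$ lie in $\big[\frac1{2nmd^2},\frac{2d}{nm}\big]$, and their logarithms are at least $\delta/2$ apart. A unit with $\eta_i>2d/(nm)$ is now inactive on every example, and never moves again.

Every output weight becomes $a_i(1)=1-\eta_{\rm cl}L+\eta_{\rm cl}\langle h,y\rangle$. Using $|\langle h,y\rangle|\le L/m$ and $1/m\le\varepsilon$, we get
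$$|a_i(1)|\le3\varepsilon,\qquad|r_1|\le4\varepsilon m|h|. \tag{11}$$

**Conditioning of the features.** Near $\eta_j^*$, write $\eta=\eta_j^*(1+z)$ with $|z|\le\delta'=\delta/8$. These $n$ windows are disjoint and lie in the sampling interval. In each window, consider the three ranges
$$z\in[-\delta',-\tfrac34\delta'],\qquad z\in[0,\tfrac14\delta'],\qquad z\in[\tfrac34\delta',\delta'].$$
Each range has probability at least $\delta/(36\Lambda)$. By Chernoff's bound, with the probability stated in the theorem, all $3n$ ranges contain at least $m\delta/(72\Lambda)$ units. We work on this event.

Let $b\in\mathbb R^n$. For a unit in window $j$, we have $(H_1^\top b)_i=g(z)$, where $g(z)$ is an affine function plus $b_jh_j(-z)_+$. Take values $z_1,z_2,z_3$ from the three ranges, and write $z_2=\alpha z_1+(1-\alpha)z_3$. Then $\alpha\ge1/4$, and
$$|\alpha g(z_1)-g(z_2)+(1-\alpha)g(z_3)|=\alpha|z_1|h_j|b_j|\ge\frac{3\delta}{128}|b_j| .$$
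So $g(z_1)^2+g(z_2)^2+g(z_3)^2\ge\frac12(3\delta/128)^2b_j^2$. Summing over disjoint triples of units and over $j$ gives
$$|H_1^\top b|^2\ge10^{-6}\,\frac{m\delta^3}\Lambda|b|^2\ge\mu L|b|^2 .$$
Each column of $H_1$ has norm at most $|h|$, so also $\|H_1\|^2\le L$.

**The later steps.** Put $A=13\varepsilon/\mu$ and $R=\frac1{10}\sqrt{\mu/d}$. We prove by induction on $t\ge1$ that
$$|a_i(t)|\le A,\qquad|u_i(t)-u_i(1)|\le R,$$
together with the contraction claimed in the theorem. Assume these statements up to time $t$.

Each column of $H_t-H_1$ has norm at most $\sqrt{nd}\,R\le\frac1{10}\sqrt\mu\,|h|$. Hence $\|H_t-H_1\|\le\frac1{10}\sqrt{\mu L}$. The eigenvalues of $\eta_{\rm cl}H_tH_t^\top$ therefore lie in $[0.7\mu,\,1.4]$, and the columns of $H_t$ have norm at most $1.1|h|$.

By (11), $\sum_{s=1}^t|r_s|\le8\varepsilon m|h|/\mu$. It follows that
$$|a_i(t+1)|\le3\varepsilon+\frac{1.1}L\cdot1.1|h|\cdot\frac{8\varepsilon m|h|}\mu\le A .$$
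Only units with $\eta_i\le2d/(nm)$ move, so for $1\le s\le t$,
$$|u_i(s+1)-u_i(s)|\le\frac{2d}{nm}A\sqrt{nd}\,|r_s|. \tag{12}$$
Summing, and using $|h|\le d\sqrt n$ and $\mu\le d^{-2}$, gives
$$|u_i(t+1)-u_i(1)|\le208\,d^{5/2}\varepsilon^2/\mu^2\le R.$$
Finally,
$$r_{t+1}=(I-\eta_{\rm cl}H_tH_t^\top)\,r_t-(H_{t+1}-H_t)\,a(t+1).$$
The first term has norm at most $(1-0.7\mu)|r_t|$. By (12), the second has norm at most $2d^2A^2|r_t|\le0.2\mu|r_t|$. This completes the induction and proves Theorem 4. ∎

**Selecting the classifier.** Take $N_{\rm cl}$ copies of the classifier, with rates on a geometric grid from $\eta_{\min}$ to $\eta_{\max}$. They agree initially, so the first update of the hidden layer is unchanged. Suppose that
$$\varepsilon'=\max\Big(\frac{2\Lambda}{N_{\rm cl}-1},\ \frac1m\Big)\le\frac{\mu\varepsilon}{12}.$$
Some copy has $|\eta_{\rm cl}L-1|\le\varepsilon'$, and hence $|r_1|\le4\varepsilon'm|h|$ as in (11). The copy with the smallest loss satisfies the same bound on $|r_1|$.

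On the event above, $\sum_i(H_1)_{ji}\ge\sum_i(H_1)_{ji}^2/h_j\ge\mu m|h|$ for every $j$. So the common output weight of the best copy satisfies $|a_i(1)|\le5\varepsilon'/\mu$. The formula for $a_i(1)$ gives $|\eta_{\rm cl}L-1|\le|a_i(1)|+\eta_{\rm cl}L/m$. Therefore $|\eta_{\rm cl}L-1|\le12\varepsilon'/\mu\le\varepsilon$, as required.

**The separation $\delta$.** Clearing denominators in $\zeta_j-\zeta_k$ gives a polynomial $Q_{jk}$ in the inputs, of degree at most 4 and with integer coefficients. It satisfies $|\log(\zeta_j/\zeta_k)|\ge|Q_{jk}|/(nd^3)$. It is nonzero, because on inputs $x_l=(z_l,0,\dots,0,1)$ it equals $(z_j-z_k)\sum_l(1-z_l^2)$. So $\delta>0$ almost everywhere.

Expanding in Legendre polynomials bounds the $L^2$ norm of $Q_{jk}$ on the unit cube from below by an absolute constant. For independent uniform inputs, the inequality of Carbery and Wright (2001) then gives $\Pr(|Q_{jk}|\le t)\le Ct^{1/4}$, with $C$ absolute. By a union bound, $\delta\ge c\,p^4/(n^9d^3)$ with probability at least $1-p$, for an absolute constant $c>0$.
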